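# Generic failure of the Minty vector variational principle for countably many convex criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** For finitely many convex criteria, the solutions of the Minty vector variational inequality are exactly the efficient solutions. On every infinite-dimensional separable Banach space, we construct countably many smooth, Lipschitz, convex criteria for which no point is efficient, although the Minty inequality is solved by a residual set of points. This set can also be given full measure for a prescribed Borel probability measure. In finite dimensions, by contrast, the non-efficient Minty solutions of a continuous convex problem always form a meagre set. The construction transfers to a closed, pointed, convex ordering cone in a Banach space exactly when the cone has an infinite strictly increasing chain of faces.

**Keywords** Minty vector variational-like inequality · Vector optimization problem · Baire category · Lipschitz fixed point property · Ordering cone

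## 1 Introduction

Giannessi [9] proved that the efficient solutions of a differentiable convex problem with finitely many criteria coincide with the solutions of the Minty vector variational inequality. This principle was extended to pseudoconvex criteria by Yang et al. [15], to pseudoinvex criteria by Yang and Yang [14], and to nonsmooth invex criteria by Al-Homidan and Ansari [1]. Chen and Huang [2, Theorem 3.1] established it for limiting subdifferentials in Asplund spaces. Their decision space may be infinite-dimensional, but the number $l$ of criteria is finite. Their proof takes the least of $l$ mean value parameters, and needs this minimum to be positive.

Other ordering cones have also been studied. For weakly efficient solutions and cones with nonempty interior, the principle was obtained by Crespi et al. [3,5]. For efficient solutions, Crespi and Schrage [6] treated polyhedral cones. The difficulty caused by infinitely many scalarizations is known from examples on an interval, in which their minimizers accumulate at one point; see [4, Example 6.4]. In the same spirit, for the criteria $e^{-nt}+t/2$, $n\ge1$, the point $0$ solves the Minty inequality and is dominated by the point $1$. Such examples produce an isolated exception. They leave open whether a typical Minty solution is still efficient.

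In this paper we show that the answer depends on the dimension of the decision space. Let $A$ be any $\sigma$-compact subset of an infinite-dimensional Banach space. We construct a sequence of smooth Lipschitz convex criteria such that every point of the space can be strictly improved in all criteria at once, while every point of a $G_\delta$ set containing $A$ solves the Minty inequality. In a separable space, the principle therefore fails on a residual set, and almost everywhere for a prescribed probability measure. We then prove that residual failure is impossible in finite dimensions, and determine the ordering cones for which it occurs. We know of no earlier result on the size of the exceptional set.

The construction converts a Lipschitz map without approximate fixed points, supplied by Lin and Sternfeld [11], into a family of convex criteria. It was suggested by the failure of Peano's theorem in infinite dimensions [10].

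## 2 Preliminary results

Throughout, $X$ and $Y$ are real Banach spaces, $S\subseteq X$ is nonempty, open and convex, and $C\subseteq Y$ is a closed convex cone with $C\cap(-C)=\{0\}$. We write $u\le v$ when $v-u\in C$. Fix a family $(y_i^*)_{i\in I}$ in $Y^*$ such that
$$C=\{u\in Y:\langle y_i^*,u\rangle\ge0\text{ for all }i\in I\}.$$
For $\mathbb R^l_+$ and $\ell_2^+$ we use the coordinate functionals.

The criteria of a continuous map $f:S\to Y$ are the functions $f_i=y_i^*\circ f$. The map is $C$-convex exactly when all of them are convex. In that case the limiting subdifferential $\partial f_i$ is the subdifferential of convex analysis [12, Theorem 1.93]. We study the problem
$$\text{(VOP)}\qquad \text{Minimize } f(x)\quad\text{subject to } x\in S,$$
where $f$ is continuous and $C$-convex. A point $z$ *dominates* $x$ if $f(z)\le f(x)$ and $f(z)\ne f(x)$. A point is *efficient* if no point of $S$ dominates it.

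**Definition 2.1** A segment $[x,x+d]\subseteq S$ is a *descent segment from $x$* if $t\mapsto f(x+td)$ is nonincreasing and nonconstant on $[0,1]$.

**Remark 2.1** Suppose that $y+d$ dominates $y$, that $t>0$ and that $y-td\in S$. Then $[y-td,y]$ is a descent segment from $y-td$. This follows from the monotonicity of the slopes of each $f_i$.

**Definition 2.2** A *face* of $C$ is a convex cone $F$ with $0\in F\subseteq C$ such that $0\le u\le v$ and $v\in F$ imply $u\in F$.

**Lemma 2.1** ([11]) *Let $D$ be a closed, bounded, convex, noncompact subset of a Banach space. There is a Lipschitz map $K:D\to D$ with $\inf_{a\in D}\|a-K(a)\|>0$.*

The Josefson–Nissenzweig theorem [8, Chap. XII] states that the dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. We need a standard consequence.

**Lemma 2.2** *If $\dim X=\infty$, there are bounded sequences $(e_n)\subset X$ and $(e_n^*)\subset X^*$ such that $e_m^*(e_n)=\delta_{mn}$ and $e_n^*\to0$ weak\*.*

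*Proof* Let $(x_k^*)$ be weak\* null with $\|x_k^*\|=1$. Suppose that the pairs with index $j<n$ have been chosen. Put $Q=\sum_{j<n}e_j^*(\cdot)e_j$ and $V=\operatorname{span}\{e_j^*:j<n\}$. Then $\|x_k^*\circ Q\|\to0$ as $k\to\infty$.

Moreover, $\operatorname{dist}(x_k^*,V)\ge1/3$ for large $k$. Otherwise, along a subsequence, elements of $V$ within $1/3$ of $x_k^*$ would converge to some $z^*$ with $\|z^*\|\ge2/3$, while weak\* lower semicontinuity of the norm would give $\|z^*\|\le1/3$.

This distance is the norm of $x_k^*$ on $\ker Q$. Hence we can choose $k\ge n$ and $e_n\in\ker Q$ with $\|x_k^*\circ Q\|\le1/n$, $\|e_n\|\le4$ and $x_k^*(e_n)=1$. Put $e_n^*=x_k^*-x_k^*\circ Q$. ∎

We give $c_0$ the equivalent norm
$$\|y\|_o=\sup_n y_n-\inf_n y_n ,$$
and set
$$\Delta=\Big\{a\in c_0: a_n\ge0\text{ for all }n,\ \sum_n a_n\le1\Big\}.$$
The set $\Delta$ is closed, convex, separable and noncompact, and its diameter is $2$.

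**Lemma 2.3** *There is a retraction $P:c_0\to\Delta$ with $\|Py-Py'\|_o\le\|y-y'\|_o$ for all $y,y'\in c_0$.*

*Proof* Let $\mu(y)$ be the least $\mu\ge0$ with $\sum_n(y_n-\mu)_+\le1$, and put $(Py)_n=(y_n-\mu(y))_+$. This is a retraction onto $\Delta$.

Let $m\le0\le M$ be the infimum and the supremum of the coordinates of $y-y'$. The definition gives $\mu(y)\le\mu(y')+M$ and $\mu(y')\le\mu(y)-m$. Thus $\nu=\mu(y)-\mu(y')$ lies in $[m,M]$. The number $(Py-Py')_n$ lies between $0$ and $y_n-y_n'-\nu$, and hence in $[m-\nu,M-\nu]$. Therefore $\|Py-Py'\|_o\le M-m$. ∎

The next lemma uses the device behind Kuiper's smooth norm on $c_0$; see [7, Chap. V].

**Lemma 2.4** *The norm $\|\cdot\|_o$ is a uniform limit on $c_0$ of convex Lipschitz $C^\infty$ functions.*

*Proof* It suffices to approximate $\sigma(y)=\sup_n y_n$, since $\|y\|_o=\sigma(y)+\sigma(-y)$. Given $\beta>0$, take a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$ and has $\chi(\beta)=1$. The sum
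$$\Psi(y,m)=\chi(2\beta-m)+\sum_n\chi(y_n-m)$$
is locally finite on $c_0\times(0,\infty)$. So $\Psi$ is convex and $C^\infty$, and $\partial\Psi/\partial m<0$ wherever $\Psi>0$.

For $m_0=\max\{\sigma(y),2\beta\}$ we have $\Psi(y,m_0)=0$ and $\Psi(y,m_0-\beta)\ge1$. Hence $\Psi(y,m)=1$ has a unique solution $m(y)$, and $|m(y)-\sigma(y)|\le2\beta$. The function $m(\cdot)$ is $C^\infty$ by the implicit function theorem, and convex because its epigraph is $\{\Psi\le1\}$. Finally, a convex function at bounded distance from a Lipschitz function on the whole space is Lipschitz. ∎

## 3 Minty vector variational-like inequalities in infinite dimensions

We take the Minty problem of [2] with the kernel $\eta(y,x)=y-x$, and allow the index set to be infinite.

(MVVLIP) Find $\bar x\in S$ for which there are no $y\in S$ and $\xi_i\in\partial f_i(y)$, $i\in I$, satisfying
$$\langle\xi_i,y-\bar x\rangle\le0\ \text{ for all } i\in I,\qquad \langle\xi_i,y-\bar x\rangle<0\ \text{ for some } i\in I.$$

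For differentiable $f$, this says that $f'(y)(y-\bar x)\notin-C\setminus\{0\}$ for all $y\in S$. We call a solution *spurious* if it is not efficient.

**Lemma 3.1** *A point $\bar x\in S$ solves (MVVLIP) if and only if there is no descent segment from $\bar x$.*

*Proof* For a direction $d$, put $\varphi_i(t)=f_i(\bar x+td)$. The left derivative of this convex function is
$$\varphi_i'(t-)=\min\{\langle\xi,d\rangle:\xi\in\partial f_i(\bar x+td)\}.$$
If (MVVLIP) is violated at $y=\bar x+d$, then all $\varphi_i'(1-)$ are nonpositive and one is negative. So $[\bar x,y]$ is a descent segment.

Conversely, let $[\bar x,\bar x+d]$ be a descent segment. Then $\varphi_i'(t-)\le0$ for all $i$ and all $t\in(0,1]$, with strict inequality for some $i$ and $t$. The minimizing subgradients at that point $\bar x+td$ violate (MVVLIP). ∎

The next lemma is the main step. Think of $s$ as time and of $w\in\Delta$ as a velocity. Up to a given time, every point admits a step of duration one that increases no criterion. Yet from a point near the origin, every velocity makes some criterion increase on an early part of the step.

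**Lemma 3.2** *Let $0<\tau\le1\le T$. There are $r>0$ and a countable family $\mathcal G$ of convex Lipschitz $C^\infty$ functions on $\mathbb R\times c_0$ with the following properties.*

(i) *For each $(s,y)$ with $s\le T$, there is $w\in\Delta$ such that*
$$g(s+1,y+w)\le g(s,y)\quad\text{for all }g\in\mathcal G.$$

(ii) *If $|s|\le r$, $\|y\|_o\le r$ and $w\in\Delta$, then some $g\in\mathcal G$ satisfies*
$$g(s+\tau,y+\tau w)<g(s+2\tau,y+2\tau w).$$

*Proof* Apply Lemma 2.1 to $\Delta$ and put $N(a)=a-K(a)$. There is $c>0$ with $\|N(a)\|_o\ge c$ on $\Delta$. Let $L\ge1$ be a Lipschitz constant of both $K$ and $N$, and set
$$\varepsilon=\frac{\tau}{2L},\qquad p=\frac{2(T+1)}{\tau}.$$
For $a\in\Delta$ and $s,\rho\in\mathbb R$, define
$$\lambda_a(s)=sa+\varepsilon N(a),\qquad G(s,\rho)=\max_{0\le t\le2}t^p\big(\rho-t(s-\tau)\big),$$
$$G_a(s,y)=G\big(s,\|y-\lambda_a(s)\|_o\big).$$
The function $G$ is convex, Lipschitz and nondecreasing in $\rho$. Hence the functions $G_a$ are convex and have a common Lipschitz constant.

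*Step 1: the functions $G_a$ satisfy (i).* Fix $(s,y)$ with $s\le T$. We first find $w\in\Delta$ such that
$$(s-\tau/2)\,\|w-a\|_o\le\|y-\lambda_a(s)\|_o\quad\text{for all }a\in\Delta.\tag{3.1}$$
If $s\le\tau/2$, any $w$ will do. Otherwise, by Lemma 2.3, the map
$$w\mapsto P\big((y-\varepsilon N(w))/s\big)$$
is a contraction of $\Delta$ with constant $\tau/(2s)$. Since $Pa=a$, its fixed point $w$ satisfies
$$s\|w-a\|_o\le\|y-\varepsilon N(w)-sa\|_o\le\|y-\lambda_a(s)\|_o+\tfrac{\tau}{2}\|w-a\|_o .$$
This is (3.1).

Now fix $a\in\Delta$, and put
$$\rho=\|y-\lambda_a(s)\|_o,\qquad q=\|w-a\|_o\le2,\qquad s'=s+1,\qquad\rho'=\rho+q.$$
Then $\|y+w-\lambda_a(s')\|_o\le\rho'$, and (3.1) gives $\rho'\ge(s'-\tau/2)q$. The derivative of $t\mapsto t^p(\rho'-t(s'-\tau))$ is
$$t^{p-1}\big(p\rho'-(p+1)t(s'-\tau)\big).$$
It is nonnegative on $[0,q]$. This is clear if $s'\le\tau$, and otherwise follows from
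$$p\rho'\ge pq(s'-\tau)+q(T+1)\ge(p+1)q(s'-\tau).$$
So the maximum defining $G(s',\rho')$ is attained at some $t\in[q,2]$. For this $t$,
$$G_a(s+1,y+w)\le G(s',\rho')=t^p\big(\rho-t(s-\tau)\big)+t^p(q-t)\le G_a(s,y).\tag{3.2}$$

*Step 2: they satisfy (ii) with a uniform margin.* Let $w\in\Delta$. The map
$$a\mapsto\frac{\tau w+\varepsilon K(a)}{\tau+\varepsilon}$$
is a contraction of $\Delta$. Its fixed point $a$ satisfies
$$\lambda_a(\tau)=\tau w,\qquad 2\tau w-\lambda_a(2\tau)=\varepsilon N(a).$$
Define $\kappa$ by $6\kappa=G(2\tau,\varepsilon c)$. Taking a small $t>0$ in the definition of $G$ shows that $\kappa>0$. We have
$$G_a(\tau,\tau w)=0,\qquad G_a(2\tau,2\tau w)\ge6\kappa .$$

Fix a countable dense set $D\subset\Delta$. The values of $G_a$ depend continuously on $a$. Thus, for each $w\in\Delta$, some $a\in D$ makes the difference of these two values greater than $5\kappa$. The common Lipschitz constant now gives $r>0$, independent of $w$, such that for this $a$
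$$G_a(s+2\tau,y+2\tau w)-G_a(s+\tau,y+\tau w)>4\kappa\tag{3.3}$$
whenever $|s|\le r$ and $\|y\|_o\le r$.

*Step 3: smoothing.* Mollifying $G$ on $\mathbb R^2$ preserves its convexity, its Lipschitz constant and its monotonicity in $\rho$. Combining this with Lemma 2.4, we obtain convex Lipschitz $C^\infty$ functions $H_a$ with $|H_a-G_a|\le\kappa$ everywhere. Let $\mathcal G$ consist of the functions
$$g_a(s,y)=H_a(s,y)-2\kappa s,\qquad a\in D.$$
Property (i) follows from (3.2). By (3.3), the difference in (ii) exceeds $4\kappa-2\kappa-2\kappa\tau\ge0$. ∎

**Theorem 3.1** *Let $X$ be an infinite-dimensional Banach space, let $S=X$, and let $A\subset X$ be $\sigma$-compact. There is a Lipschitz, continuously Fréchet differentiable map $f=(f_i):X\to\ell_2$, with convex $C^\infty$ components, such that for $C=\ell_2^+$:*

(a) *for every $x\in X$ there is $z\in X$ with $f_i(z)<f_i(x)$ for all $i$, so (VOP) has no efficient solution;*

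(b) *there is a $G_\delta$ set $\Omega\supseteq A$ all of whose points solve (MVVLIP).*

*Proof* *Step 1: the criteria.* Take $(e_n,e_n^*)$ from Lemma 2.2, and write $A$ as an increasing union of compact sets $A_m$. Choose $R_m\ge0$ with $|e_n^*(x)|\le R_m$ for all $n$ and all $x\in A_m$.

Let $r_m$ and $\mathcal G_m$ be given by Lemma 3.2 for $\tau=1/m$ and $T=R_m+1$. Choose a finite set $\Theta_m\subset[-R_m,R_m]$ such that every point of this interval is at distance less than $r_m$ from $\Theta_m$. Enumerate all triples $(k,m,\theta)$ with $k,m\ge1$ and $\theta\in\Theta_m$ as $(k_j,m_j,\theta_j)$, $j\ge1$.

Split the biorthogonal system into disjoint infinite subsystems
$$(u_k,u_k^*)_{k\ge1}\qquad\text{and}\qquad(e_{j,n},e_{j,n}^*)_{n\ge1},\quad j\ge1.$$
Define bounded operators $Q_j:X\to c_0$ by $Q_jx=2^j\big(e_{j,n}^*(x)\big)_n$. A bounded weak\* null sequence tends to zero uniformly on compact sets. After discarding finitely many pairs from the $j$th subsystem, we may therefore assume that
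$$\|Q_jx\|_o<r_{m_j}\quad\text{for all }x\in A_{m_j}.\tag{3.4}$$

Let $\mathcal F$ be the countable family of the following functions of $x$:
$$-u_k^*(x),\qquad-(Q_jx)_n,\qquad\sum_{i\le n}(Q_jx)_i-u_{k_j}^*(x)\qquad(j,k,n\ge1),\tag{3.5}$$
$$g\big(u_{k_j}^*(x)-\theta_j,\ Q_jx\big)\qquad(j\ge1,\ g\in\mathcal G_{m_j}).\tag{3.6}$$
They are convex, Lipschitz and $C^\infty$.

Put $h=-\sum_k2^{-k}u_k^*$. Enumerate the functions $\varphi+h/n$, where $\varphi\in\mathcal F$ and $n\ge1$, as $\psi_1,\psi_2,\dots$. Set $f_i=c_i(\psi_i-\psi_i(0))$, where $c_i>0$ is so small that $f_i$ is $2^{-i}$-Lipschitz. Then $f=(f_i)$ is a Lipschitz map into $\ell_2$. It is continuously differentiable because the series of the derivatives of its coordinates converges uniformly.

*Step 2: proof of (a).* Let $x\in X$. Since $u_k^*(x)\to0$, we can fix $k$ with $u_k^*(x)\le1$. For every $j$ with $k_j=k$, we have $u_k^*(x)-\theta_j\le R_{m_j}+1$. So Lemma 3.2(i), applied to $\mathcal G_{m_j}$ at the point $(u_k^*(x)-\theta_j,Q_jx)$, supplies $w_j\in\Delta$. Define
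$$d=u_k+\sum_{j:\,k_j=k}2^{-j}\sum_n(w_j)_n\,e_{j,n}.$$
The series converges absolutely. By biorthogonality, $u_{k'}^*(d)=\delta_{kk'}$ for all $k'$. Also $Q_jd=w_j$ if $k_j=k$, and $Q_jd=0$ otherwise.

It follows that $\varphi(x+d)\le\varphi(x)$ for every $\varphi\in\mathcal F$. Since $h(d)<0$, we obtain $f_i(x+d)<f_i(x)$ for all $i$.

*Step 3: proof of (b).* The set
$$O_{k,m}=\bigcup_{j:\,(k_j,m_j)=(k,m)}\big\{x:\ |u_k^*(x)-\theta_j|<r_m,\ \|Q_jx\|_o<r_m\big\}$$
is open. It contains $A_m$, by (3.4) and the choice of $\Theta_m$. Hence
$$\Omega=\bigcap_{k\ge1}\ \bigcap_{M\ge1}\ \bigcup_{m\ge M}O_{k,m}$$
is a $G_\delta$ set containing $A$.

Let $x\in\Omega$, and suppose that every $f_i$ is nonincreasing along $[x,x+d]$. Letting $n\to\infty$ in $\varphi+h/n$ shows that the same holds for every $\varphi\in\mathcal F$. Put $b_k=u_k^*(d)$. The functions (3.5) give
$$b_k\ge0\quad\text{for all }k,\qquad Q_jd\in b_{k_j}\Delta\quad\text{for all }j.\tag{3.7}$$

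Assume that $b_k>0$ for some $k$. Choose $m$ with $2/m\le b_k$ and $x\in O_{k,m}$, and let $j$ be an index that witnesses this membership. Put $\tau=1/m$ and $w=Q_jd/b_k\in\Delta$. By Lemma 3.2(ii), one of the functions (3.6) is strictly larger at $x+(2\tau/b_k)d$ than at $x+(\tau/b_k)d$. Both points lie on the segment, which is a contradiction.

Thus all $b_k$ vanish, and so do all $Q_jd$, by (3.7). Consequently $f$ is constant on $[x,x+d]$. There is no descent segment from $x$, and Lemma 3.1 proves (b). ∎

**Corollary 3.1** *Let $X$ be an infinite-dimensional separable Banach space and let $\mu$ be a Borel probability measure on $X$. Then $f$ in Theorem 3.1 can be chosen so that $\Omega$ is a dense $G_\delta$ set with $\mu(\Omega)=1$.*

*Proof* Every Borel probability measure on a complete separable metric space is carried by a $\sigma$-compact set. Add such a set and a countable dense set to $A$. ∎

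**Remark 3.1** (i) The kernel $y-x$ is skew and satisfies Condition C of [2]. For this kernel, Lipschitz convex functions are invex and satisfy Condition A of [2]; they are also lower regular. So when $X$ is Asplund, for instance a Hilbert space, our example satisfies every hypothesis of [2, Theorem 3.1] except the finiteness of the number of criteria.

(ii) In the weak problems of [2, Sect. 4], read membership of $-\operatorname{int}\mathbb R^l_+$ as strict negativity of every component. With this reading, all points of $\Omega$ solve the weak Minty problem. By (a) and convexity, no point is weakly efficient or solves the weak Stampacchia problem. This does not conflict with [3,5], since $\ell_2^+$ has empty interior.

(iii) By Remark 2.1 and Lemma 3.1, every dominated point is a limit of points that do not solve (MVVLIP). So the set of spurious solutions always has empty interior, and the dense $G_\delta$ set in Corollary 3.1 cannot be replaced by a nonempty open set.

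(iv) Residual failure also occurs on every Banach space with an infinite-dimensional separable quotient. It suffices to compose $f$ with the quotient map, which is open and surjective.

## 4 Finite-dimensional spaces and general ordering cones

We now determine when residual failure is possible. We first show that the decision space must be infinite-dimensional, whatever the number of criteria.

**Theorem 4.1** *Let $\dim X<\infty$ and let $f:S\to Y$ be continuous and $C$-convex. Then the spurious solutions of (MVVLIP) form a meagre subset of $S$.*

*Proof* We may assume that $f$ is nonconstant. The set $\{(x,z)\in S^2:f(x)\ne f(z)\}$ is covered by the open sets $\{(x,z):f_i(x)\ne f_i(z)\}$. Countably many of them suffice, say those with indices $i_1,i_2,\dots$. The function
$$h=\sum_n2^{-n}\big(1+\|y_{i_n}^*\|\big)^{-1}f_{i_n}$$
is continuous and convex, and $h(z)<h(x)$ whenever $z$ dominates $x$.

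Write $S$ as an increasing union of compact convex sets $S_n$. For $y\in S$, put
$$Z_n(y)=\{d:\ y+d\in S_n,\ f(y+d)\le f(y),\ h(y+d)\le h(y)-1/n\}.$$
The map $Z_n$ has compact convex values and a closed graph in $S\times X$, and it is bounded on bounded sets. Hence $D_n=\{y\in S:Z_n(y)\ne\emptyset\}$ is closed in $S$. The union of the sets $D_n$ is the set of dominated points.

Suppose that $D_n$ contains a closed ball of centre $x$ and radius $\rho>0$. Let $R>0$ bound the norms of the elements of $Z_n$ on this ball, and put $t=\rho/R$. Kakutani's fixed point theorem applies to $d\mapsto Z_n(x+td)$ on $\{d:\|d\|\le R\}$. It gives $d\in Z_n(y)$, where $y=x+td$. Then $y+d$ dominates $y$. By Remark 2.1 and Lemma 3.1, the point $x$ does not solve (MVVLIP).

All spurious solutions therefore lie in the meagre set $\bigcup_n(D_n\setminus\operatorname{int}D_n)$. ∎

This conclusion cannot be strengthened to a nontrivial bound on the Hausdorff dimension.

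**Example 4.1** Let $n\ge2$ and let $\phi:\mathbb R^{n-1}\to[0,1]$ be uniformly continuous. Choose $r_m>0$ such that $\|u-q\|\le r_m$ implies $|\phi(u)-\phi(q)|\le1/m$. On $\mathbb R^{n-1}\times\mathbb R$, consider the criteria $\pm u_1,\dots,\pm u_{n-1}$, $-t$ and
$$g_{q,m}(u,t)=\max\big\{2m(\phi(q)-t)+4,\ \ t-\phi(q),\ \ 2\|u-q\|/r_m\big\},$$
where $q\in\mathbb Q^{n-1}$ and $m\ge1$. After positive rescaling, they form a Lipschitz $\ell_2^+$-convex map into $\ell_2$.

At $(u,\phi(u))$, the first or the third term of the maximum is at least $2$. On passing to $(u,\phi(u)+1)$, these two terms do not increase, and the second term stays at most $2$. So $(u,\phi(u)+1)$ dominates $(u,\phi(u))$.

A descent segment from $(u,\phi(u))$ would have to end at $(u,\phi(u)+b)$ for some $b>0$. Choose $m>3/b$ and $q$ with $\|u-q\|\le r_m/m$. For $t\ge\phi(u)+3/m$ we have $g_{q,m}(u,t)=t-\phi(q)$, which is strictly increasing. So there is no descent segment.

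Thus the whole graph of $\phi$ consists of spurious solutions. A continuous function on an interval can have a graph of Hausdorff dimension $2$ [13]. Taking $\phi$ to depend on $u_1$ alone, we obtain a spurious set of dimension $n$.

Next we replace $\ell_2^+$ by an arbitrary ordering cone.

**Theorem 4.2** *Let $X$ be an infinite-dimensional separable Banach space and let $S=X$. The following statements are equivalent.*

(a) *The cone $C$ has an infinite chain of faces $F_1\subsetneq F_2\subsetneq\cdots$.*

(b) *For every Borel probability measure $\mu$ on $X$, there is a Lipschitz, continuously differentiable, $C$-convex map $f:X\to Y$ with no efficient solution, for which (MVVLIP) is solved by all points of a dense $G_\delta$ set of full $\mu$-measure.*

(c) *Some continuous $C$-convex map $f:X\to Y$ has a spurious solution.*

*Proof* (a)⇒(b). We construct a bounded operator $J:\ell_2\to Y$ with $J^{-1}(C)=\ell_2^+$. Such an operator is injective, and composition with it changes neither domination nor descent segments. So (b) will follow from Corollary 3.1 and Lemma 3.1.

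Choose unit vectors $v_j\in F_{j+1}\setminus F_j$. If $b_j<0$, then $\sum_{i\le j}b_iv_i\notin C$. Otherwise
$$0\le|b_j|v_j\le\sum_{i<j}|b_i|v_i\in F_j,$$
which would give $v_j\in F_j$.

Put $\varepsilon_1=1$. Given $\varepsilon_1,\dots,\varepsilon_j$, the compact set
$$\Big\{\sum_{i\le j}\varepsilon_ib_iv_i:\ |b_i|\le1\text{ for }i\le j,\ \ b_j\le-1/j\Big\}$$
has distance $d_j>0$ from $C$. Put $\varepsilon_{j+1}=\min\{\varepsilon_j,d_j\}/3$. Then $\sum_{i>j}\varepsilon_i\le d_j/2$ for every $j$.

Let $\pi:\mathbb N\to\mathbb N$ take every value infinitely often, and define
$$Ja=\sum_i\varepsilon_ia_{\pi(i)}v_i .$$
Clearly $J(\ell_2^+)\subseteq C$. Suppose that $\|a\|_2\le1$ and $a_m<0$. Choose $j$ with $\pi(j)=m$ and $a_m\le-1/j$. Then $\operatorname{dist}(Ja,C)\ge d_j/2>0$. Hence $J^{-1}(C)=\ell_2^+$.

(b)⇒(c) is immediate.

(c)⇒(a). Call a sequence $(v_n)_{n\ge0}$ in $C$ *slow* if it is nonincreasing, tends to $0$ in norm, and satisfies $2v_n\not\le v_0$ for every $n$.

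Let $\bar x$ solve (MVVLIP) and be dominated by $z$. Put
$$\gamma(t)=f(\bar x+t(z-\bar x)),\qquad t_n=2^{-n},\qquad v_n=\gamma(0)-2\gamma(t_{n+1})+\gamma(t_n).$$
Continuity gives $v_n\to0$. Convexity gives $v_n\in C$ and
$$v_n-v_{n+1}=\gamma(t_n)-3\gamma(t_{n+1})+2\gamma(t_{n+2})\in C.$$

Suppose that $2v_n\le v_0$ for some $n$; we may take $n\ge1$. Let $\alpha$ be the affine map that agrees with $\gamma$ at $t_{n+1}$ and $t_n$. Then
$$\alpha(0)=\gamma(0)-v_n,\qquad\alpha(\tfrac12)\le\gamma(\tfrac12)=\tfrac12\big(\gamma(0)+\gamma(1)-v_0\big).$$
The slope of $\alpha$ is therefore at most
$$\gamma(1)-\gamma(0)+2v_n-v_0\le\gamma(1)-\gamma(0).$$
It follows that $\gamma(t_n)-\gamma(t_{n+1})\in-C\setminus\{0\}$. Remark 2.1 now gives a descent segment from $\bar x$, contrary to Lemma 3.1. So $(v_n)$ is slow.

Now let $(v_n)$ be any slow sequence. Passing to a subsequence that retains $v_0$, assume that $\sum\|v_n\|<\infty$, and put $v_n'=\sum_{k\ge n}v_k$. Since $v_0'\ge(n+1)v_n$ for all $n$ and $(v_n)$ is slow,
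$$v_0'\not\le Mv_0\quad\text{for every }M>0.\tag{4.1}$$
The sequence $(v_n')$ is slow as well. Indeed, $2v_n'\le v_0'$ would give $v_n'\le\sum_{k<n}v_k\le nv_0$, and then $v_0'\le2nv_0$, contrary to (4.1).

For $v\in C$, the set $F(v)=\{u:0\le u\le Mv\text{ for some }M>0\}$ is a face. Since $v_0\le v_0'$, (4.1) shows that $F(v_0)\subsetneq F(v_0')$. Repeating the construction yields an infinite strictly increasing chain of faces. ∎

**Remark 4.1** The positive cone of every infinite-dimensional Banach lattice satisfies (a), because it contains an infinite sequence of nonzero disjoint elements. This covers the usual cones of $\ell_p$, $c_0$, $L_p[0,1]$ and $C[0,1]$. Finite-dimensional cones and the Lorentz cone of a Hilbert space do not satisfy (a).

**Remark 4.2** Theorems 4.1 and 4.2 settle the category question for continuous $C$-convex maps on a separable Banach space $X$. A nonmeagre set of spurious solutions is possible exactly when $\dim X=\infty$ and $C$ satisfies (a), and then a residual set is possible. The corresponding question for Lebesgue measure is not settled here: we do not know whether the spurious solutions in $\mathbb R^n$, $n\ge2$, can have positive measure.
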